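# Near-Optimal Control of Interbank Contagion in Tiered Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a government that limits interbank contagion through preferred equity infusions. We use the model of Minca and Sulem (2014), in which insolvencies and runs force sales at a fixed fire-sale price and the best equilibrium prevails. The loss to be minimized is the dead-weight loss plus the opportunity cost, at rate $d$, of public funds. The network is assumed to be *tiered*: every interbank debt involves at least one bank eligible for infusions. This covers every network in which all banks are eligible.

When the budget is not capped, one convex program and a one-dimensional search give a strategy whose loss is at most $(1+d)/(1-e^{-(1+d)})$ times the minimum. This factor is independent of the size of the network and is below $1.62$ for $d=5\%$. For piecewise linear creditor outflows it is attained, to any fixed precision, in polynomial time. Conversely, any factor below $e/(e-1)\approx1.58$ is NP-hard on tiered networks, so the guarantee is sharp as $d\to0$. Under a budget cap we obtain constant factors using funds of the order of the cap plus the dead-weight loss. Unless P = NP, neither tiering nor this dead-weight term can be dropped.

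Keywords: Systemic risk, Bank runs, Financial networks, Bail-outs, Convex relaxation, Hardness of approximation.

# 1 Introduction

A government that recapitalizes a banking system must decide which banks to support and by how much. The purpose of the intervention is to prevent the destruction of value in runs and liquidations. The same destruction makes the decision difficult, since a bank that just misses solvency loses a fixed amount and passes that loss to its creditors.

Without liquidation costs, clearing payments are concave in the cash of the banks (Eisenberg and Noe, 2001). Infusions that minimize unpaid debt can then be found by linear programming, see Li et al. (2014) and Demange (2018). Concavity is lost under the bankruptcy costs of Rogers and Veraart (2013). Minca and Sulem (2014) add runs by short term creditors and an opportunity cost of public funds. Their method solves one sub-problem for every subset of the eligible, or *core*, banks, so it requires a small core.

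Later work indicates that exact solutions are out of reach. Related bail-out problems are NP-hard, see Jackson and Pernoud (2024), Klages-Mundt and Minca (2021), and Egressy and Wattenhofer (2021). The last two papers also prove inapproximability under a fixed budget, and the last asks for approximation algorithms. Known guarantees rely on random failure thresholds (Klages-Mundt and Minca, 2021) or on large block-structured networks (Dasaratha et al., 2024). Those of Papachristou and Kleinberg (2021) weaken as the interbank share of liabilities approaches one.

We ask how close to the optimum a fully informed government can come when the core is large. We call the network *tiered* if no two ineligible banks are linked. This is the restriction on the periphery in the ideal pattern of Craig and von Peter (2014). It leaves the core unrestricted, and it is vacuous when all banks are eligible.

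Our first main result (Theorem 4) concerns tiered networks without a budget cap. Up to the factor

$$\alpha(d):=\frac{1+d}{1-e^{-(1+d)}},$$

the government's problem is convex in everything except one scalar, the size of the program. The strategy can be computed in polynomial time when outflows are piecewise linear (Theorem 8). To our knowledge, this is the first guarantee for deterministic bail-outs with liquidation costs and proportional recoveries that is independent of the size, degrees and connectivity of the network.

Our second main result (Theorem 11) shows that on tiered networks no polynomial algorithm achieves a factor below $\alpha(0)=e/(e-1)$, unless P = NP. At the $5\%$ dividend of the 2008 Capital Purchase Program, the best achievable factor therefore lies between $1.58$ and $1.62$.

We also treat the capped budget and the original criterion of Minca and Sulem, with a budget overrun (Theorem 9). The guarantee of Theorem 4 survives voluntary participation (Proposition 10). All guarantees concern the loss that remains after intervention, not the gain from intervening.

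The argument has two steps. First, an additional infusion equal to the dead-weight losses stops them from spreading, and costs only $d$ times their amount. Each bank's remaining loss, including its run, is then quasi-convex in the infusions. Second, averaging over the size of the program makes these losses convex.

The second step has precedents. Xie and Ahmed (2020) scale the solution of a convex relaxation of chance-constrained covering problems, see also Swamy (2011). Threshold rounding for prize-collecting problems is due to Bienstock et al. (1993), and its randomized form is presented in Williamson and Shmoys (2011). The contributions here are the reduction of contagion with runs to a covering problem, and the lower bound. The latter uses random sets of labels, in the spirit of Feige (1998).

Section 2 presents the model. Section 3 treats the government's problem and the limits of its approximation. The longer proofs are in the appendices.

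# 2 The model

The model is that of Minca and Sulem (2014), written in terms of equity instead of asset-to-debt ratios. Vector inequalities are componentwise, $x^\pm:=\max(\pm x,0)$, and $|\xi|:=\sum_i\xi_i$.

## 2.1 Banks and their interrelations

Bank $i\in[n]$ holds cash $\gamma_i\ge0$ and $y_i\ge0$ units of an illiquid asset, which has fundamental price $1$ and fire-sale price $p\in(0,1]$. It has stable debt $\ell_i\geq0$, unstable short term debt $s_i\geq0$, and total debt $a_i:=\ell_i+s_i>0$. A proportion $\pi_{ij}\ge 0$ of $\ell_i$ is owed to bank $j$, with $\sum_j\pi_{ij}\le1$. We set

$$q_{ij}:=\frac{\ell_i\pi_{ij}}{a_i},\qquad c_i:=y_i+\gamma_i+\sum_jq_{ji}a_j-a_i,\qquad b_i:=(1-p)y_i .$$

The matrix $Q=(q_{ij})$ is substochastic, $c_i$ is the fundamental capital, and $b_i$ is the loss from complete liquidation.

Only banks in a given core $\mathcal C\subseteq[n]$ may receive infusions. The set of strategies is

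$$\mathcal A:=\{\xi\in\mathbb R_+^n:\ \xi_i=0\text{ for }i\notin\mathcal C\}.$$

**Definition 1.** The network is **tiered** if $q_{ij}=0$ whenever $i\notin\mathcal C$ and $j\notin\mathcal C$.

## 2.2 Dead-weight losses

The outflow schedule $g:[1,\infty)\to[0,1]$ is continuous, non-increasing and convex. A bank with equity $x\ge0$ faces withdrawals $s_ig(1+x/a_i)$. It meets them first with its cash and its infusion $z$, and then by fire sales. A bank with negative equity is liquidated. Its dead-weight loss is therefore

$$\delta_i(x,z):=\begin{cases}\min\{b_i,\ f_i(x,z)^+\}&\text{if }x\ge0,\\ b_i&\text{if }x<0,\end{cases}$$

where

$$f_i(x,z):=\frac{1-p}{p}\big(s_ig(1+x/a_i)-\gamma_i-z\big).$$

Both functions are non-increasing in each argument, and $f_i$ is continuous and jointly convex.

## 2.3 Equilibrium under intervention

The equilibrium equity $X(\xi)$ is the largest fixed point of

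$$\Psi_i(x,\xi):=c_i+\xi_i-\delta_i(x_i,\xi_i)-\sum_jq_{ji}x_j^-. \tag{1}$$

The corresponding asset-to-debt ratios are $1+X_i/a_i$. We write $\Delta_i(\xi):=\delta_i(X_i(\xi),\xi_i)$ and $\Delta:=\sum_i\Delta_i$.

The map $\Psi(\cdot,\xi)$ is non-decreasing and sends the box $[-a,c+\xi]$ into itself. Moreover, if $x\le\Psi(x,\xi)$, then $x\vee(-a)$ lies in the box and satisfies the same inequality. Tarski's theorem thus gives the existence of $X(\xi)$ and the comparison principle

$$x\le\Psi(x,\xi)\quad\Longrightarrow\quad x\le X(\xi). \tag{2}$$

In particular, $X$ is non-decreasing in $\xi$.

Let $X^0(\xi)$ be the equilibrium obtained when every $\delta_i$ is replaced by zero. This is the equilibrium of Eisenberg and Noe (2001). It is the largest $x$ satisfying

$$x\le c+\xi-Q^\top x^-. \tag{3}$$

The pairs $(x,\xi)$ satisfying (3) form a convex set. Hence $X^0$ is concave and non-decreasing. Since $X(\xi)$ satisfies (3), we also have $X\le X^0$.

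# 3 Government optimization problem

## 3.1 Problem statement

Preferred equity pays a dividend rate $d>0$, which is also the government's outside return. Ordinary shareholders of bank $i$ receive $C_i(\xi)^+$, where

$$C_i(\xi):=X_i(\xi)-(1+d)\xi_i .$$

Shareholders and the government together receive $X_i^+$. Outside creditors receive $(a_i-X_i^-)(1-\sum_jq_{ij})$. Summing the fixed point equations shows that these claims total $\sum_i(y_i+\gamma_i)+|\xi|-\Delta(\xi)$. The government forgoes $(1+d)|\xi|$. The net worth of all parties is therefore a constant minus

$$W(\xi):=\Delta(\xi)+d|\xi| .$$

**Problem 2.** Minimize $W$ over $\mathcal A$. We write $W^*:=\inf_{\mathcal A}W$.

Minca and Sulem impose a cap $|\xi|\le M$ and credit shareholders with $C_i$ instead of $C_i^+$. Their criterion is accordingly

$$L(\xi):=W(\xi)+\sum_iC_i(\xi)^-.$$

We return to it in Theorem 9.

**Remark 3.** We optimize over all of $\mathcal A$, including infusions into banks that remain insolvent. Proposition 6 of Minca and Sulem (2014) discards these, but they can be optimal when some banks are ineligible.

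For example, take $p=1/2$, $d=5\%$ and $s=\gamma=0$. A core bank without assets owes $100$ to an ineligible bank, which has $y=4$ and outside debt $5$. An infusion of $1$ gives $(W,L)=(0.05,\,100.1)$. No intervention gives $(2,\,105)$, and making the core bank solvent gives at least $(5,\,110)$.

## 3.2 Problem solution

The **direct loss** of bank $i$ is

$$D_i(\xi):=\min\{t\ge0:\ \delta_i(X_i^0(\xi)-t,\ \xi_i)\le t\},\qquad D:=\sum_iD_i. \tag{4}$$

It is the loss that the bank would suffer if it received its frictionless interbank payments. It includes the feedback between the bank's own sales and its own run.

The minimum in (4) exists. Indeed, $t=b_i$ always qualifies, and $t\in[0,b_i)$ qualifies exactly under the closed conditions $t\le X_i^0(\xi)$ and $f_i(X_i^0(\xi)-t,\xi_i)\le t$.

For $z\in\mathcal A$, the **completed strategy** $z^\sharp\in\mathcal A$ is

$$z_i^\sharp:=z_i+D_i(z)+\sum_{j\notin\mathcal C}q_{ji}D_j(z),\qquad i\in\mathcal C. \tag{5}$$

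Finally, we set

$$\bar D(\xi):=\int_0^1D(\xi/\theta)\,\mathrm d\theta,\qquad J(\xi):=d|\xi|+\bar D(\xi).$$

Our first main result is the following.

**Theorem 4.** *On every network, $J$ is convex, has a minimizer $\zeta\in\mathcal A$, and satisfies $J(\zeta)\le W^*$. If the network is tiered, there exists $\theta\in[e^{-(1+d)},1]$ such that*

$$W\big((\zeta/\theta)^\sharp\big)\le\alpha(d)\,J(\zeta)\le\alpha(d)\,W^*.$$

*Proof.* We use Lemmas 5–7 below. By Lemmas 5 and 7, $\bar D$ is convex and $\bar D\le D\le\Delta$. Hence $J$ is convex and $J\le W$. By Lemma 5 and Fatou's lemma, $J$ is lower semicontinuous. Since $J(\xi)\ge d|\xi|$, it has a minimizer.

On a tiered network, Lemma 6 gives

$$W\big((\zeta/\theta)^\sharp\big)\le\frac{d|\zeta|}{\theta}+(1+d)D(\zeta/\theta). \tag{6}$$

Let $\theta_0=e^{-(1+d)}$. The integral of the right side over $[\theta_0,1]$ is at most

$$d|\zeta|\ln(1/\theta_0)+(1+d)\bar D(\zeta)=(1+d)J(\zeta).$$

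At some $\theta$ in this interval, the right side of (6) is therefore at most $(1+d)J(\zeta)/(1-\theta_0)$. $\square$

**Direct losses and equilibrium losses.** The next two lemmas show that direct losses bound equilibrium losses from below, and that completion achieves this bound.

**Lemma 5.** *Each $D_i$ is non-increasing on $\mathcal A$, has closed convex sublevel sets, and satisfies $D_i\le\Delta_i$.*

*Proof.* Monotonicity follows from that of $X^0$ and $\delta_i$.

Fix $0\le\tau<b_i$; the other sublevel sets are empty or equal to $\mathcal A$. Recall that $X^0(\xi)$ is the largest solution of (3) and that $f_i$ is non-increasing. Thus $D_i(\xi)\le\tau$ if and only if there exist $x\in\mathbb R^n$ and $t\in\mathbb R$ with

$$x\le c+\xi-Q^\top x^-,\qquad 0\le t\le\min(\tau,x_i),\qquad f_i(x_i-t,\xi_i)\le t. \tag{7}$$

These conditions are closed and jointly convex in $(\xi,x,t)$, so the sublevel set is convex. It is closed because $x$ can be taken in the box $[-a,c+\xi]$.

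Finally, $X\le X^0$ gives

$$X_i^0-\Delta_i=c_i+\xi_i-\Delta_i-\sum_jq_{ji}(X_j^0)^-\ \ge\ X_i .$$

Hence $\delta_i(X_i^0-\Delta_i,\xi_i)\le\delta_i(X_i,\xi_i)=\Delta_i$, and $t=\Delta_i$ qualifies in (4). $\square$

**Lemma 6.** *On a tiered network, for all $z\in\mathcal A$ and $i\in[n]$,*

$$|z^\sharp|\le|z|+D(z),\qquad X_i(z^\sharp)\ge X_i^0(z)-D_i(z),\qquad\Delta_i(z^\sharp)\le D_i(z).$$

*Proof.* The first bound holds because $Q$ is substochastic. Evaluate $X^0$ and $D_i$ at $z$, and put

$$x_i:=X_i^0-D_i\mathbf 1_{i\notin\mathcal C}.$$

By (4) and monotonicity, $\delta_i(x_i,z_i^\sharp)\le D_i$. Also $x_j^-\le(X_j^0)^-+D_j\mathbf 1_{j\notin\mathcal C}$. Therefore

$$\Psi_i(x,z^\sharp)\ge X_i^0+(z_i^\sharp-z_i)-D_i-\sum_{j\notin\mathcal C}q_{ji}D_j .$$

For $i\in\mathcal C$, the right side equals $x_i$ by (5). For $i\notin\mathcal C$, it equals $x_i$ because the last sum vanishes by tiering. By (2), $X(z^\sharp)\ge x$, and so $\Delta_i(z^\sharp)\le\delta_i(x_i,z_i^\sharp)\le D_i$. $\square$

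**Averaging over the size of the program.** A sum of quasi-convex functions need not be quasi-convex. Averaging along rays removes this obstacle.

**Lemma 7.** *Let $F:\mathcal A\to[0,b]$ be non-increasing with convex sublevel sets. Then $\bar F(\xi):=\int_0^1F(\xi/\theta)\,\mathrm d\theta$ is convex, and $\bar F\le F$.*

*Proof.* The inequality follows from $\xi/\theta\ge\xi$. Let $K_\tau:=\{F\le\tau\}$ and

$$\rho_\tau(\xi):=\sup\{\theta\in(0,1]:\xi/\theta\in K_\tau\},\qquad\sup\emptyset:=0.$$

Since $K_\tau$ is upward closed in $\mathcal A$, the set in braces is empty or an interval with left endpoint $0$. By Fubini's theorem,

$$\bar F(\xi)=\int_0^b(1-\rho_\tau(\xi))\,\mathrm d\tau .$$

It remains to show that $\rho_\tau$ is concave. Let $\xi''=\lambda\xi+(1-\lambda)\xi'$ with $0<\lambda<1$. If $\xi/\theta$ and $\xi'/\theta'$ belong to $K_\tau$, so does their convex combination $\xi''/(\lambda\theta+(1-\lambda)\theta')$. Taking suprema proves the concavity inequality when $\rho_\tau(\xi)$ and $\rho_\tau(\xi')$ are both positive.

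If, say, $\rho_\tau(\xi')=0$, we use $\xi''/(\lambda\theta)\ge\xi/\theta$, which gives $\rho_\tau(\xi'')\ge\lambda\rho_\tau(\xi)$. $\square$

**Computing the strategy.** We call an instance *piecewise linear* if its data are rational and $g$ is given as a maximum of finitely many affine functions with rational coefficients. The convex program can then be replaced by one linear program.

**Theorem 8.** *Given a tiered, piecewise linear instance and $\varepsilon>0$, a strategy with $W(\xi)\le(1+\varepsilon)\alpha(d)W^*$ can be computed deterministically in time polynomial in the input length and $1/\varepsilon$.*

The proof is in Appendix A.

**The case of a capped budget.** For $M,B\ge0$, let

$$\mathcal A_{M,B}:=\{\xi\in\mathcal A:\ |\xi|\le M,\ \Delta(\xi)\le B\},\qquad N(\xi):=\sum_i\big(X_i^0(\xi)-\xi_i\big)^-.$$

The function $X_i^0-\xi_i=c_i-\sum_jq_{ji}(X_j^0)^-$ is concave and non-decreasing. Hence $N$ is convex and non-increasing.

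**Theorem 9.** *Let the network be tiered, $\mathcal A_{M,B}\ne\emptyset$ and $\theta\in(0,1)$. Let $\zeta$ solve the convex program*

$$\text{minimize }J(\zeta)+N(\zeta)\quad\text{over }\zeta\in\mathcal A\text{ with }|\zeta|\le M,\ \bar D(\zeta)\le B.$$

*Then $\xi=(\zeta/\theta)^\sharp$ satisfies*

$$|\xi|\le\frac M\theta+\frac B{1-\theta},\qquad\Delta(\xi)\le\frac B{1-\theta},\qquad L(\xi)\le\max\Big\{\frac2\theta,\frac{3+2d}{1-\theta}\Big\}\inf_{\mathcal A_{M,B}}L .$$

*For piecewise linear instances and rational $M,B,\theta$, these bounds multiplied by $1+\varepsilon$ are attained in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* The feasible set is compact and contains $\mathcal A_{M,B}$. By (3), $N$ is polyhedral and hence continuous, so a solution exists. Since $C_i\le X_i^0-\xi_i$, we have $J+N\le L$. Thus $J(\zeta)+N(\zeta)\le\inf_{\mathcal A_{M,B}}L$.

Put $z=\zeta/\theta$. The map $\theta'\mapsto D(\zeta/\theta')$ is non-decreasing, so $(1-\theta)D(z)\le\bar D(\zeta)\le B$. Lemma 6 gives the first two bounds. It also gives

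$$C_i(\xi)\ge\big(X_i^0(z)-z_i\big)-D_i(z)-(\xi_i-z_i)-d\xi_i .$$

Summing negative parts yields $\sum_iC_i(\xi)^-\le N(z)+2D(z)+d|\xi|$. Therefore

$$L(\xi)\le N(z)+3D(z)+2d|\xi|\le N(\zeta)+\frac{3+2d}{1-\theta}\bar D(\zeta)+\frac2\theta\,d|\zeta| .$$

The computational statement is proved in Appendix A. $\square$

**Will the banks accept the infusions?** Minca and Sulem ask this question for the optimal strategy. It also needs an answer here, since scaling may give a bank more equity than it wants.

Let $\xi^{-i}$ be $\xi$ with its $i$-th coordinate set to zero. Bank $i$ *gains by withdrawing* if $C_i(\xi^{-i})^+>C_i(\xi)^+$.

**Proposition 10.** *Start from any $\xi\in\mathcal A$ and let banks that gain by withdrawing do so, one at a time. The process stops after at most $|\mathcal C|$ steps, at a strategy $\xi'$ with $W(\xi')\le W(\xi)$. At $\xi'$, no bank gains from the withdrawal of any group to which it belongs. In particular, $C_i(\xi')^+\ge C_i(0)^+$ for all $i$.*

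*Proof.* Each core bank withdraws at most once. Suppose that $i$ gains by withdrawing from $\xi$. Then $X_i(\xi)\ge X_i(\xi^{-i})>0$.

Let $x$ be $X(\xi)$ with its $i$-th coordinate replaced by $X_i(\xi^{-i})$. Then $x^-=X(\xi)^-$ and $x\ge X(\xi^{-i})$. The first fact gives $\Psi_j(x,\xi^{-i})=x_j$ for $j\ne i$, and the second gives $\Psi_i(x,\xi^{-i})\ge x_i$. By (2), $x=X(\xi^{-i})$. The other banks are thus unaffected.

Now

$$C_i=c_i-\sum_jq_{ji}X_j^--(\Delta_i+d\xi_i).$$

Since $C_i$ increases, $\Delta_i+d\xi_i$ decreases, and so does $W$.

Finally, if $\xi''\le\xi'$ and $\xi_i''=0$, then monotonicity of $X$ gives $C_i(\xi'')^+\le C_i((\xi')^{-i})^+\le C_i(\xi')^+$. $\square$

## 3.3 Limits of approximation

Our second main result shows that the factor in Theorem 8 cannot be improved by more than $\alpha(d)/\alpha(0)\le1+d$, unless P = NP.

**Theorem 11.** *Fix rational $d>0$ and $p\in(0,1)$, and a constant $1\le K<e/(e-1)$. On tiered networks it is NP-hard to find a strategy with $W(\xi)\le KW^*$, even without unstable debt.*

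The proof is in Appendix B. The next result shows that tiering cannot simply be dropped, and that the funds used in Theorem 9 cannot be bounded by a multiple of $M$ alone. It also excludes an approximation scheme when all banks are eligible.

**Proposition 12.** *Fix rational $d>0$ and $K\ge1$, and let $p=1/2$. Each of the following tasks is NP-hard.*

*(i) On general networks, find $\xi\in\mathcal A$ with $W(\xi)\le KW^*$.*

*(ii) With $\mathcal C=[n]$, given $M,B$ such that $\mathcal A_{M,B}\ne\emptyset$, find $\xi\in\mathcal A_{KM,KB}$.*

*(iii) With $\mathcal C=[n]$, find $\xi\in\mathcal A$ with $W(\xi)\le1.007\,W^*$.*

The proof is in Appendix C.

# 4 Conclusions

On a tiered network, a fully informed government without a budget cap does not need to search over sets of banks to come within $\alpha(d)$ of the minimal loss. It can choose the proportions of its program by convex optimization, choose the size by a line search, and add enough equity to keep the remaining dead-weight losses from spreading. For small $d$, no polynomial algorithm has a much better worst-case guarantee, unless P = NP. On every network, the value of the convex program is also a lower bound against which any proposed program can be assessed.

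We have not determined the exact threshold for fixed $d>0$. When all banks are eligible, we only place it between $1.007$ and $\alpha(d)$. The results do not cover price impact, haircuts on the interbank receipts of failed banks, or coordination on a worse equilibrium.

# A Proof of Theorem 8

We may assume that $1/\varepsilon$ is an integer. Let $\eta>0$ be a rational number, chosen below.

**Discretization.** For each bank with $b_i>0$, choose a geometric grid $0=t_{i0}<t_{i1}<\dots<t_{ik_i}=b_i$ with $t_{i1}\le\eta$ and $t_{i,k+1}\le(1+\varepsilon)t_{ik}$ for $k\ge1$. We can take $k_i=O(1+\varepsilon^{-1}\log^+(b_i/\eta))$. For $0\le k<k_i$, put $w_{ik}:=t_{i,k+1}-t_{ik}$, and define

$$\hat D(\xi):=\sum_{i,k}w_{ik}\mathbf 1_{D_i(\xi)>t_{ik}}.$$

This rounds each $D_i$ up to its grid. Hence

$$D\le\hat D\le(1+\varepsilon)D+n\eta,\qquad\text{and }\hat D=0\text{ wherever }D=0. \tag{8}$$

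**The linear program.** In (7), replace $x^-$ by a vector $u$ with $u\ge0$ and $u\ge-x$, and write one inequality for each affine piece of $g$. The condition $D_i(\xi)\le t_{ik}$ becomes the solvability in $v$ of a system of polynomial size,

$$G_{ik}\xi+G'_{ik}v\ge h_{ik},$$

in which $G_{ik}$ has non-negative entries. Consider the program

$$\begin{aligned}\text{minimize}\quad&d|\zeta|+\sum_{i,k}w_{ik}(1-\rho_{ik})\\ \text{subject to}\quad&\zeta\in\mathcal A,\quad0\le\rho_{ik}\le1,\quad G_{ik}\zeta+G'_{ik}v_{ik}\ge\rho_{ik}h_{ik}.\end{aligned} \tag{9}$$

Every $\xi\in\mathcal A$ gives a feasible point: take $\rho_{ik}=1$ if $D_i(\xi)\le t_{ik}$, and take $\rho_{ik}=0$, $v_{ik}=0$ otherwise. Its cost is $d|\xi|+\hat D(\xi)$. By (8) and Lemma 5, the value $\hat J$ of (9) is at most $(1+\varepsilon)W^*+n\eta$.

**Line search.** Take an optimal solution of (9). If $\rho_{ik}>0$, division by $\rho_{ik}$ shows that $D_i(\zeta/\rho_{ik})\le t_{ik}$. By monotonicity, for $\theta\in(0,1]$,

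$$D(\zeta/\theta)\le H(\theta):=\sum_{i,k}w_{ik}\mathbf 1_{\theta>\rho_{ik}},\qquad\int_0^1H=\sum_{i,k}w_{ik}(1-\rho_{ik}).$$

The averaging in Theorem 4 gives a $\theta$ with $d|\zeta|/\theta+(1+d)H(\theta)\le\alpha(d)\hat J$. Replacing $\theta$ by the smallest element of $\{\rho_{ik}\}\cup\{1\}$ that is at least $\theta$ does not increase the left side. It therefore suffices to minimize over the positive elements of this set.

We output $(\zeta/\theta)^\sharp$, computing $X^0$ and the $D_i$ by linear programming. By (6), its loss is at most $\alpha(d)\hat J$.

**Choice of $\eta$.** By (2), $W^*$ is the infimum of $d|\xi|+\sum_it_i$ subject to

$$\xi\in\mathcal A,\qquad x\le c+\xi-t-Q^\top x^-,\qquad t_i\ge\delta_i(x_i,\xi_i)\ \text{ for all }i.$$

The last condition says that either $t_i\ge b_i$, or $x_i\ge0$ and $t_i\ge f_i(x_i,\xi_i)^+$. Thus $W^*$ is the least value of $2^n$ linear programs of polynomial size. It is attained, and it is either zero or at least $2^{-P}$, where $P$ is a fixed polynomial in the input length.

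Take $\eta=\varepsilon2^{-P}/n$. If $W^*>0$, then $\hat J\le(1+2\varepsilon)W^*$. If $W^*=0$, then $\hat J=0$ by (8). Halving $\varepsilon$ proves Theorem 8. $\square$

**The capped budget.** Add to (9) the constraints

$$|\zeta|\le M,\qquad\sum_{i,k}w_{ik}(1-\rho_{ik})\le(1+2\varepsilon)B,$$

and add $N(\zeta)$ to the objective, using one more copy of (3). The value $\inf_{\mathcal A_{M,B}}L$ is again the least value of $2^n$ linear programs of polynomial size. Choose $\eta$ as above for this value, and also at most $\varepsilon B/n$ if $B>0$.

By (8), every strategy in $\mathcal A_{M,B}$ gives a feasible point, and the value of the program is at most $(1+2\varepsilon)\inf_{\mathcal A_{M,B}}L$. The proof of Theorem 9 then applies with $\int_0^1H$ in place of $\bar D(\zeta)$. $\square$

# B Proof of Theorem 11

A *2-to-1 game* consists of finite sets $U,V$, alphabets $\Sigma_U,\Sigma_V$, and a rational probability distribution on triples $(u,v,\varphi)$. Here $u\in U$, $v\in V$, and $\varphi:\Sigma_V\to\Sigma_U$ is at most two-to-one. A labeling $(\tau_u),(\sigma_v)$ satisfies a triple if $\varphi(\sigma_v)=\tau_u$. The value of the game is the largest probability of satisfaction.

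We use the following theorem (Dinur et al., 2018; Khot et al., 2023). *For every $\varepsilon\in(0,1/2)$, there are fixed alphabets for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\varepsilon$ from those of value at most $\varepsilon$.*

Fix a small rational $\eta>0$ and apply this theorem with $\varepsilon=\eta^6$. Let $\omega_u,\omega_v$ be the marginal probabilities, which we may assume positive. Put

$$R:=\lfloor e/\eta\rfloor,\qquad k_r:=\max(1,r\eta)\quad(1\le r\le R).$$

Let $\mu_r$ be the law of a random set $A\subseteq\Sigma_U$ that contains each label independently with probability $1/k_r$.

**The network.** No bank has cash or unstable debt.

- For each $(v,\sigma)\in V\times\Sigma_V$, there is a core bank with no assets and total debt $\omega_v/d$.
- For each $(u,r,A)$, there is an ineligible bank with liquidation loss $b=\eta\,\omega_u\mu_r(A)$. It has illiquid holdings $y=b/(1-p)$ and outside debt $y+\lambda(1-\eta)$.
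- Bank $(u,r,A)$ holds a claim $\lambda\,\mathbb P(v'=v,\ \varphi(\sigma)\in A\mid u'=u)$ on bank $(v,\sigma)$, where $(u',v',\varphi)$ is a random triple.

Here $\lambda$ is $\min_v\omega_v/d$ divided by the number of ineligible banks. The claims on a core bank then do not exceed its debt, and the remainder is owed to outside creditors. The network is tiered and has polynomial size.

Under a strategy $\xi$, bank $(v,\sigma)$ has recovery rate $z_{v\sigma}=\min(1,d\xi_{v\sigma}/\omega_v)$. Define

$$m_v:=\sum_\sigma z_{v\sigma},\qquad h_u(\tau):=\mathbb E\Big[\sum_{\sigma\in\varphi^{-1}(\tau)}z_{v\sigma}\,\Big|\,u\Big],\qquad m_u:=\sum_\tau h_u(\tau)=\mathbb E[m_v\mid u].$$

Write $h_u(A)=\sum_{\tau\in A}h_u(\tau)$. Bank $(u,r,A)$ receives $\lambda h_u(A)$, so it is solvent exactly when $h_u(A)\ge1-\eta$. Consequently

$$W(\xi)\ge\mathbb E_u\Big[m_u+\eta\sum_{r=1}^R\mu_r\{A:h_u(A)<1-\eta\}\Big], \tag{10}$$

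with equality if no infusion exceeds the debt of its recipient.

**Games of value at least $1-\eta^6$.** Take an optimal labeling and give $\omega_v/d$ to each bank $(v,\sigma_v)$. Then $m_u=1$ for all $u$.

By Markov's inequality, $h_u(\tau_u)\ge1-\eta$ outside a set of vertices $u$ of probability at most $\eta^5$. Outside that set, bank $(u,r,A)$ is solvent whenever $\tau_u\in A$, which has $\mu_r$-probability $1/k_r$. Since $\eta R<3$,

$$W^*\le1+\eta\sum_{r=1}^R\Big(1-\frac1{k_r}\Big)+3\eta^5\le1+\int_1^e\Big(1-\frac1k\Big)\mathrm dk+4\eta=e-1+4\eta. \tag{11}$$

**Games of value at most $\eta^6$.** We show that every strategy has $W(\xi)\ge e-70\eta$. By (10), we may assume $\mathbb E\,m_v\le3$.

Let $\nu_u:=\max_\tau h_u(\tau)$, and label $u$ with a maximizer $\tau_u$. Label each $v$ with $m_v\le\eta^{-3}$ at random, choosing $\sigma$ with probability at least $\eta^3z_{v\sigma}$. Label the other vertices arbitrarily. The bound on the value of the game gives

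$$\eta^3\,\mathbb E\Big[\mathbf 1_{m_v\le\eta^{-3}}\sum_{\sigma\in\varphi^{-1}(\tau_u)}z_{v\sigma}\Big]\le\eta^6 .$$

The event $m_v>\eta^{-3}$ has probability at most $3\eta^3$. The inner sum is always at most $2$, because $\varphi$ is at most two-to-one. Hence

$$\mathbb E\,\nu_u\le7\eta^3. \tag{12}$$

Fix $u$ and consider the indices $r$ with $r\eta\ge m_u+6\eta$. There are at least $R-m_u/\eta-6$ of them. For each, $m_u+6\eta\le k_r<3$. Under $\mu_r$, the variable $h_u(A)$ therefore has mean $m_u/k_r\le1-2\eta$ and variance at most $\nu_um_u\le3\nu_u$. Chebyshev's inequality gives

$$\mu_r\{A:h_u(A)<1-\eta\}\ge1-3\nu_u/\eta^2 .$$

The bracket in (10) is thus at least $\eta R-6\eta-9\nu_u/\eta^2$. Using (12) and $\eta R\ge e-\eta$, we obtain

$$W(\xi)\ge e-70\eta. \tag{13}$$

Choose $\eta$ so that $K(e-1+4\eta)<e-70\eta$. On these networks, $W(\xi)$ can be evaluated directly. By (11) and (13), a strategy within factor $K$ of the optimum distinguishes the two kinds of games. $\square$

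# C Proof of Proposition 12

We use two published results. Minimum set cover is NP-hard to approximate within any constant (Bellare et al., 1993). Maximum cut is NP-hard to approximate within any ratio above $16/17$ (Håstad, 2001). Throughout, $s=\gamma=0$.

**A network for set cover.** Let $I$ be the set of elements and $\mathcal S$ the family of sets. Element $i$ belongs to $n_i\ge1$ sets, and $k$ is the size of a minimum cover. Fix $\beta,\lambda,\Lambda>0$.

- Each *set bank* has $y=2\beta$ and debt $2\beta+\lambda$. It owes a fraction $1/|I|$ of this debt to each of its elements, and the remainder to outside creditors.
- *Element bank* $i$ has $y=2\Lambda$ and outside debt $2\Lambda+(n_i+1)\beta/|I|$.

A set bank that receives at least $\lambda$ is solvent. Otherwise it fails and pays a total in $[\beta,\beta+\lambda)$. An element bank is therefore solvent if one of its sets is solvent. If none is, it needs an infusion greater than $(\beta-|\mathcal S|\lambda)/|I|$.

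**(i)** Make all these banks ineligible. Take $\beta=1/|\mathcal S|$, $\lambda=\min(\beta/|\mathcal S|,1/d)$ and $\Lambda>K(|\mathcal S|+1)$. For each set bank, add a core bank with no assets and debt $1/d$, of which $\lambda$ is owed to that set bank.

A set bank is solvent exactly when its core debtor receives at least $1/d$, which costs at least $1$. Supporting a minimum cover gives $W^*\le k+1$. A strategy with $W\le KW^*$ has $W<\Lambda$, so no element bank fails. Its solvent set banks therefore form a cover, of size at most $W\le2Kk$.

**(ii)** Make all set and element banks eligible. Take $\lambda=1$, $\beta=|\mathcal S|(1+K|I|)$, $B=\beta|\mathcal S|$ and $\Lambda>KB$. For $M=k$, supporting a minimum cover shows that $\mathcal A_{M,B}\ne\emptyset$.

Under a strategy in $\mathcal A_{KM,KB}$, no element bank fails. An uncovered element would need more than $K|\mathcal S|\ge KM$. The solvent set banks thus form a cover of size at most $Kk$. Trying $M=1,\dots,|\mathcal S|$ removes the need to know $k$.

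**(iii)** Take a graph with $m$ edges and degrees $n_j\ge1$, and put $\kappa=1/(2+d)$.

- Vertex bank $j$ has $y=2\kappa dn_j$ and owes $1+2\kappa d$ to the bank of each incident edge.
- Each edge bank has $y=4d$, and its outside debt is chosen so that its fundamental capital is $1+\kappa d$.

Vertex $j$ is solvent exactly when $\xi_j\ge n_j$. Otherwise each of its edges loses $1+\kappa d-\xi_j/n_j$.

Charge each edge with its own contribution to $W$ and a share $1/n_j$ of that of each endpoint $j$. The charge is at least $2d$ if both endpoints are solvent, and at least $(1+\kappa)d$ if exactly one is.

Suppose that neither endpoint $j,j'$ is solvent. Either the edge bank fails, at cost $2d$, or its infusion plus $\xi_j/n_j+\xi_{j'}/n_{j'}$ is at least $1+\kappa d$. In the second case the charge is at least $2\kappa d+d(1+\kappa d)=2d$.

If $S$ is the set of solvent vertices, it follows that

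$$W(\xi)\ge d\big(2m-(1-\kappa)\operatorname{cut}(S)\big).$$

For any $S$, equality is attained by giving $n_j$ to each $j\in S$ and $1+\kappa d$ to each edge with no endpoint in $S$.

We have $1-\kappa\ge1/2$, and the maximum cut is at least $m/2$. Hence $W\le(1+\varepsilon)W^*$ yields a cut of at least $1-8\varepsilon$ times the maximum. For $\varepsilon=0.007$, this ratio exceeds $16/17$. $\square$
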